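# A Cell-Counting Proof of the Generalization Bound for Adaptively Partitioning Max-Affine Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the generalization bound of Balázs (2022) for adaptively partitioning convex regression with subgaussian covariates and noise. One orthogonal projection controls the error at the training points. Counting sample points in cells built around the cluster centers then extends this control to the whole distribution. The argument needs no covering numbers of function classes, no bounds on the intercepts of the estimate, and no theorems of empirical process theory. It also improves the bound by a factor of at least $d\ln(n)$, for domain dimension $d$ and sample size $n$.

## 1 INTRODUCTION

In convex regression, an unknown convex function is estimated from noisy observations, commonly by a *max-affine function*, that is, a maximum of finitely many hyperplanes. The *Adaptively Partitioning Convex Nonparametric Least Squares* (APCNLS) estimator of Balázs (2022) clusters the covariates, fits one hyperplane per cluster by a quadratic program, and returns their maximum. Theorem 4.1 of that paper bounds its squared $\mathcal L_2$-error at the rate $n^{-2/(2+d_{\mathcal X})}$ up to logarithmic factors, where $d_{\mathcal X}$ is the intrinsic dimension of the covariates.

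The original proof treats the estimate as a member of a parametric class. It bounds the parameters and covers a class of piecewise-linear functions to control the noise. It then covers a class of max-affine functions to pass from the empirical error to the $\mathcal L_2$-error. This last step uses a maximal inequality of Balázs et al. (2016), whose hypotheses are checked by a kurtosis-dependent Bernstein inequality on a localized subclass.

### 1.1 Contribution of the paper

The proof below replaces those arguments by two observations.

First, the fitted values lie in a linear subspace of $\mathbb R^n$ determined by the covariates. By Pythagoras' theorem, only the projection of the noise onto this subspace matters (Lemmas 4.3 and 4.4).

Second, the error function is Lipschitz, so it is nearly constant on a small cell. If a cell has received a fair share of the sample, its contribution to the $\mathcal L_2$-error is controlled by its contribution to the empirical error. The remaining cells have small total probability (Lemma 4.5). The only random event here concerns cell counts, so it serves all Lipschitz functions at once.

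Every tail bound in the proof comes from Markov's inequality applied to an exponential moment. The estimator is unchanged, and no lemma of the original paper is assumed. The clustering bound is also proved directly, without the 2-approximation theorem for farthest-point clustering (Lemma 4.2).

### 1.2 Related literature

From Balázs (2022), this paper keeps the order of the steps, the calculation for the stopping rule, and the comparison with a linearization of the regression function, which goes back to Balázs et al. (2015). The closest later work is Balázs (2026), which extends the method to nonconvex Lipschitz regression and recovers the APCNLS rate for a related estimator without knowing the Lipschitz constant. That analysis also bounds the intercepts in order to apply a concentration inequality.

Two recent papers compare empirical and population errors under stronger design assumptions. For densities bounded above and below, Wang (2026) uses bracketing for this purpose, and also gives a short cellwise analysis of an estimator that projects bin means on a regular grid. For uniform designs, Senapati and Blanchet (2026) use the Lipschitz property on the Voronoi cell of each observation. Here the covariates may be unbounded and need not have a density.

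The individual tools below are known, and the contribution is the proof assembled from them. Comparing empirical and true cell masses is standard for partitioning estimators (Györfi et al., 2002, Chapter 4; Kpotufe and Dasgupta, 2012), and it underlies the robustness bounds of Xu and Mannor (2012). The union bound over the possible centers is a sample compression argument (Littlestone and Warmuth, 1986), applied to nets of the sample by Gottlieb et al. (2014). Projecting the noise is the usual analysis of linear least squares, and the Gaussian averaging in Lemma 4.4 follows Hsu et al. (2012). The separation of farthest-point centers is due to Gonzalez (1985).

## 2 PROBLEM SETTING

Write $[n]\doteq\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B(\boldsymbol z,\epsilon)$ for the closed ball of radius $\epsilon$ around $\boldsymbol z$. The notation $O(\cdot)$ hides absolute constants only. Fix $n\ge2$ and $\gamma\in(0,1)$, and put $\delta\doteq\gamma/4$.

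### 2.1 Convex regression

The pairs $(\boldsymbol x_i,y_i)$, $i\in[n]$, are independent copies of $(\boldsymbol x,y)\sim\mu$ with values in $\mathbb R^d\times\mathbb R$. Let $\mathcal X_n\doteq\{\boldsymbol x_1,\dots,\boldsymbol x_n\}$ and $f_*(\boldsymbol x)\doteq\mathbb E[y|\boldsymbol x]$. For some $\rho,\sigma>0$, assume that

$$
\mathbb E\big[e^{\|\boldsymbol x-\mathbb E[\boldsymbol x]\|^2/\rho^2}\big]\le2,\qquad
\mathbb E\big[e^{|y-f_*(\boldsymbol x)|^2/\sigma^2}\,\big|\,\boldsymbol x\big]\le2\ \text{ a.s.}\tag{1}
$$

Following Balázs (2022), assume that for every confidence level there is a convex set which contains $\mathcal X_n$ with that confidence and on which $f_*$ is convex and $L$-Lipschitz. Let $\mathcal X$ be such a set with $\mathbb P\{\mathcal X_n\subseteq\mathcal X\}\ge1-\delta$. Letting the confidence tend to one shows that

$$
|f_*(\boldsymbol x_1)-f_*(\boldsymbol x_2)|\le L\|\boldsymbol x_1-\boldsymbol x_2\|\ \text{ a.s.}\tag{2}
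$$

The original proof uses (2) as well, in its Lemma A.1. Section 4.2 treats the case where $L$ varies with the confidence level, so that (2) may fail.

Define $r\doteq\rho\sqrt{\ln(2n/\delta)}$, which satisfies $r\ge\rho$. By (1), Markov's inequality and the union bound,

$$
\mathbb P\big\{\mathcal X_n\not\subseteq\mathcal B(\mathbb E[\boldsymbol x],r)\big\}\le2ne^{-r^2/\rho^2}=\delta.\tag{3}
$$

The law of $\boldsymbol x$ is also denoted by $\mu$, and the empirical measure of the covariates by $\mu_n$. Let $\|h\|_\mu^2\doteq\int h^2\,d\mu$ and $\|h\|_n^2\doteq\int h^2\,d\mu_n$. Inside $\|\cdot\|_n$, a function is identified with its vector of values at $\boldsymbol x_1,\dots,\boldsymbol x_n$, so $\|\boldsymbol v\|_n^2=\|\boldsymbol v\|^2/n$ for $\boldsymbol v\in\mathbb R^n$.

### 2.2 Voronoi partitions

Given centers $\boldsymbol x_{i_1},\dots,\boldsymbol x_{i_k}$, assign each index $i\in[n]$ to a center nearest to $\boldsymbol x_i$. This defines the *Voronoi partition* $\mathcal P_k=\{\mathcal C_1,\dots,\mathcal C_k\}$ of $[n]$. Its largest cell diameter is

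$$
\Delta(\mathcal P_k)\doteq\max_{l\in[k]}\max_{i,j\in\mathcal C_l}\|\boldsymbol x_i-\boldsymbol x_j\|.
$$

### 2.3 Intrinsic dimension of the data

Let $\rho_n\doteq\max_{i\in[n]}\|\boldsymbol x_i-\bar{\boldsymbol x}\|$, where $\bar{\boldsymbol x}$ is the sample mean. Let $N(\mathcal X_n,\epsilon)$ be the least number of $\epsilon$-balls needed to cover $\mathcal X_n$. Take any constant $d_{\mathcal X}\in(0,d]$ such that, almost surely on the event $\mathcal X_n\subseteq\mathcal X$,

$$
N(\mathcal X_n,\epsilon)\le(3\rho_n/\epsilon)^{d_{\mathcal X}}\quad\text{for all }\epsilon\in(0,\rho_n].\tag{4}
$$

The box dimension of Balázs (2022, Section 2.4) has this property by definition. The choice $d_{\mathcal X}=d$ always has it, by comparing volumes.

## 3 THE ALGORITHM

APCNLS has two stages. The first is *Adaptive Farthest-Point Clustering* (AFPC):

1. Choose any $i_1\in[n]$ and set $K\leftarrow1$.
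2. While $\rho_n^2K<n\Delta^2(\mathcal P_K)$ and $K<n^{d/(2+d)}$, add as the next center a sample point farthest from the current centers, increase $K$ by one, and recompute $\mathcal P_K$.

The first center and all ties are chosen without reference to the responses. A center is added only if $\Delta(\mathcal P_K)>0$, so the centers are distinct and each belongs to its own cell.

The second stage takes the final partition $\mathcal P_K=\{\mathcal C_1,\dots,\mathcal C_K\}$, sets $\beta\doteq d\ln(n)\ge1/2$, and solves

$$
\begin{aligned}
\min_{\boldsymbol a_k,\,b_k,\,V}\quad&\frac1n\sum_{k\in[K]}\sum_{i\in\mathcal C_k}|\boldsymbol a_k^\top\boldsymbol x_i+b_k-y_i|^2+\beta V^2\\
\text{subject to}\quad&\boldsymbol a_k^\top\boldsymbol x_i+b_k\ge\boldsymbol a_l^\top\boldsymbol x_i+b_l-V,\quad\|\boldsymbol a_k\|_\infty\le L\qquad(k,l\in[K],\ i\in\mathcal C_k).
\end{aligned}\tag{5}
$$

For any solution $\{(\boldsymbol a_{n,k},b_{n,k}):k\in[K]\}$, $V_n$, the estimate is $f_n(\boldsymbol z)\doteq\max_{k\in[K]}\boldsymbol a_{n,k}^\top\boldsymbol z+b_{n,k}$. It is $\sqrt dL$-Lipschitz on $\mathbb R^d$.

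## 4 THEORETICAL GUARANTEES

**Theorem 4.1.** *With probability at least $1-\gamma$, the APCNLS estimate satisfies*

$$
\|f_n-f_*\|_\mu^2
=O\Big(\frac{dK}{n}\,(L^2r^2+\sigma^2)\ln(n/\gamma)\Big)
=O\Big(d\,n^{-2/(2+d_{\mathcal X})}(L^2r^2+\sigma^2)\ln(n/\gamma)\Big),\tag{6}
$$

*where $r^2=\rho^2\ln(8n/\gamma)$.*

The bound of Balázs (2022, Theorem 4.1) is

$$
O\Big(d^2\,n^{-2/(2+d_{\mathcal X})}\big(L^2\rho_\gamma^2+\sigma^2\ln(B/\gamma)\big)\ln(n)\ln(n/\gamma)\Big),\tag{7}
$$

with $\rho_\gamma\doteq2\rho\ln(4n/\gamma)$ and $B\doteq n\big(\ln(1/\gamma)+dL^2\rho_\gamma^2/\sigma^2\big)^{1/2}$. Here $r\le\rho_\gamma$, and $B/\gamma\ge4\sqrt{\ln 2}>e$ for $\gamma\le1/2$. So (6) implies (7) with a factor of $d\ln(n)$ to spare. For $\gamma$ near one, $\ln(B/\gamma)$ can be negative and must be read as $\max\{1,\ln(B/\gamma)\}$. With that reading, the implication holds for all $\gamma\in(0,1)$.

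### 4.1 Proof of Theorem 4.1

The first lemma bounds the diameter and the number of the cells.

**Lemma 4.2.** *If (4) holds, then $\Delta(\mathcal P_K)\le12\rho_n\sqrt{K/n}$ and $K\le145\,n^{d_{\mathcal X}/(2+d_{\mathcal X})}$.*

*Proof.* For $k\in[K]$, let $s_k\doteq\max_{i\in[n]}\min_{l\in[k]}\|\boldsymbol x_i-\boldsymbol x_{i_l}\|\le2\rho_n$. For $l<k$, center $l+1$ has distance $s_l\ge s_k$ from the set of earlier centers. Hence a ball of radius $\epsilon<s_k/2$ contains at most one of the first $k$ centers, and (4) gives $k\le(3\rho_n/\epsilon)^{d_{\mathcal X}}$. Letting $\epsilon\uparrow s_k/2$ yields

$$
\Delta(\mathcal P_k)\le2s_k\le12\rho_nk^{-1/d_{\mathcal X}},\tag{8}
$$

which also holds if $s_k=0$.

When AFPC stops, either $\Delta(\mathcal P_K)\le\rho_n\sqrt{K/n}$ or $K\ge n^{d/(2+d)}$. In the latter case $K^{-1/d_{\mathcal X}}\le K^{-1/d}\le\sqrt{K/n}$, so (8) gives the first claim.

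If $K>1$, then AFPC did not stop at $K-1$, so

$$
\rho_n^2(K-1)<n\Delta^2(\mathcal P_{K-1})\le144\,n\rho_n^2(K-1)^{-2/d_{\mathcal X}}.
$$

Thus $K\le1+(144n)^{d_{\mathcal X}/(2+d_{\mathcal X})}$, which gives the second claim. □

Let $\mathcal W\subseteq\mathbb R^n$ be the space of cellwise affine vectors. These have $i$-th entry $\boldsymbol a_k^\top\boldsymbol x_i+b_k$ for $i\in\mathcal C_k$, with unrestricted $\boldsymbol a_k$ and $b_k$, so $\dim\mathcal W\le(d+1)K\le2dK$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Write $\boldsymbol y\doteq(y_i)_{i\in[n]}$, and let $\boldsymbol\xi$ be the noise vector with entries $\xi_i\doteq y_i-f_*(\boldsymbol x_i)$. The next lemma is deterministic.

**Lemma 4.3.** *If $\mathcal X_n\subseteq\mathcal X$, then $\|f_n-f_*\|_n\le3\|\Pi\boldsymbol\xi\|_n+16\sqrt\beta\,L\,\Delta(\mathcal P_K)$.*

*Proof.* Consider the extension of McShane (1934),

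$$
F(\boldsymbol z)\doteq\inf_{\boldsymbol u\in\mathcal X}\big\{f_*(\boldsymbol u)+L\|\boldsymbol z-\boldsymbol u\|\big\}.\tag{9}
$$

It equals $f_*$ on $\mathcal X$ and is $L$-Lipschitz on $\mathbb R^d$. It is convex, being a partial infimum of a jointly convex function. Let $\ell_k$ be an affine function supporting $F$ at the center $\boldsymbol x_{i_k}$. Its slope has Euclidean norm at most $L$. So $F-\ell_k$ is nonnegative, $2L$-Lipschitz and zero at that center. With $V_*\doteq2L\Delta(\mathcal P_K)$, this gives

$$
\ell_l(\boldsymbol x_i)\le f_*(\boldsymbol x_i)\le\ell_k(\boldsymbol x_i)+V_*\qquad(k,l\in[K],\ i\in\mathcal C_k).
$$

Hence $\ell_1,\dots,\ell_K$ and $V_*$ are feasible for (5), and their cellwise affine vector $\boldsymbol g_*\in\mathcal W$ satisfies $\|\boldsymbol g_*-f_*\|_n\le V_*$. Consequently,

$$
D\doteq\|\boldsymbol g_*-\Pi\boldsymbol y\|_n=\|\Pi(\boldsymbol g_*-f_*-\boldsymbol\xi)\|_n\le V_*+\|\Pi\boldsymbol\xi\|_n.
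$$

Let $\boldsymbol g_n\in\mathcal W$ be the cellwise affine vector of the solution of (5). The constraints give $\|f_n-\boldsymbol g_n\|_n\le V_n$. By Pythagoras' theorem, replacing $\boldsymbol y$ by $\Pi\boldsymbol y$ changes the objective of (5) only by a constant. Optimality therefore gives

$$
\|\boldsymbol g_n-\Pi\boldsymbol y\|_n^2+\beta V_n^2\le D^2+\beta V_*^2.
$$

Since $\beta\ge1/2$, this implies $V_n+\|\boldsymbol g_n-\Pi\boldsymbol y\|_n\le2(D+\sqrt\beta\,V_*)$. The triangle inequality along $f_n,\boldsymbol g_n,\Pi\boldsymbol y,\boldsymbol g_*,f_*$ now yields

$$
\|f_n-f_*\|_n\le2(D+\sqrt\beta\,V_*)+D+V_*\le3\|\Pi\boldsymbol\xi\|_n+(4+2\sqrt\beta)V_*.
$$

The claim follows from $4+2\sqrt\beta\le8\sqrt\beta$. □

The projected noise obeys a bound of chi-square type.

**Lemma 4.4.** *With probability at least $1-\delta$, $\|\Pi\boldsymbol\xi\|_n^2\le8\sigma^2\big(dK+\ln(1/\delta)\big)/n$.*

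*Proof.* Condition on the covariates and the choices of AFPC. Then $K$ and $\Pi$ are fixed. The variables $\eta_i\doteq\xi_i/\sigma$ are independent and centered, with $\mathbb E[e^{\eta_i^2}]\le2$.

A standard calculation (Vershynin, 2018, Section 2.5) gives $\mathbb E[e^{s\eta_i}]\le e^{s^2}$ for all $s\in\mathbb R$. For $|s|\le1$, the inequality $e^u\le u+e^{u^2}$ and Jensen's inequality bound the left side by $2^{s^2}$. For $|s|>1$, the inequality $s\eta_i\le(s^2+\eta_i^2)/2$ bounds it by $\sqrt2\,e^{s^2/2}\le e^{s^2}$.

Let $\boldsymbol w$ be an independent standard Gaussian vector in $\mathbb R^n$. Integrating $e^{\boldsymbol w^\top\Pi\boldsymbol\eta/2}$ in the two possible orders gives

$$
\mathbb E\big[e^{\|\Pi\boldsymbol\eta\|^2/8}\big]
=\mathbb E\big[e^{\boldsymbol w^\top\Pi\boldsymbol\eta/2}\big]
\le\mathbb E\big[e^{\|\Pi\boldsymbol w\|^2/4}\big]
=2^{(\dim\mathcal W)/2}\le e^{dK}.
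$$

Markov's inequality proves the claim. □

It remains to pass from $\|\cdot\|_n$ to $\|\cdot\|_\mu$. For $k\in\mathbb N$, define the nonrandom numbers

$$
\epsilon_k\doteq24\,r\sqrt{k/n},\qquad t_k\doteq\frac{k\ln(16n)+\ln(1/\delta)}{n}.
$$

**Lemma 4.5.** *With probability at least $1-\delta$, the following holds for all $k\in\mathbb N$, all $\lambda\ge0$ and all measurable $h:\mathbb R^d\to\mathbb R$. Suppose that $\mathcal X_n\subseteq\mathcal B(\mathbb E[\boldsymbol x],r)$, that $\mathcal X_n$ is covered by $k$ balls of radius $\epsilon_k$ centered at sample points, and that*

$$
|h(\boldsymbol z)-h(\boldsymbol x_i)|\le\lambda\|\boldsymbol z-\boldsymbol x_i\|\quad\text{for all }i\in[n]\text{ and }\mu\text{-almost all }\boldsymbol z.\tag{10}
$$

*Then*

$$
\|h\|_\mu^2\le11\|h\|_n^2+\lambda^2\big(8\epsilon_k^2+27r^2t_k\big).
$$

*Proof.* **Counting.** A tuple $(j_1,\dots,j_k)\in[n]^k$ partitions $\mathbb R^d$ into $k+1$ possibly empty cells. These are

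$$
A_l\doteq\mathcal B(\boldsymbol x_{j_l},\epsilon_k)\setminus\bigcup_{m<l}\mathcal B(\boldsymbol x_{j_m},\epsilon_k),\qquad l\in[k],
$$

and the complement $A_0$ of their union. Fix the tuple and a set $S\subseteq\{0,\dots,k\}$, and put $U\doteq\bigcup_{l\in S}A_l$. Conditionally on $\boldsymbol x_{j_1},\dots,\boldsymbol x_{j_k}$, the set $U$ and its mass $p\doteq\mu(U)$ are fixed. Consider

$$
e^{n(\mu(U)/2-\mu_n(U))}=\prod_{i\in[n]}e^{p/2-\mathbb I\{\boldsymbol x_i\in U\}}.
$$

At most $k$ factors belong to the conditioned points, and each is at most $2$. The other factors are independent, with mean $e^{p/2}\big(1-(1-e^{-1})p\big)\le1$. The product thus has mean at most $2^k$. By Markov's inequality,

$$
\mu(U)\le2\mu_n(U)+2t_k\tag{11}
$$

fails with probability at most $2^ke^{-nt_k}=\delta(8n)^{-k}$.

For each $k$, there are $n^k2^{k+1}\le(4n)^k$ choices of the tuple and $S$. Since $\sum_{k\ge1}\delta2^{-k}=\delta$, with probability at least $1-\delta$ the inequality (11) holds for all $k$ and all these choices. The rest of the proof is deterministic on this event.

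Take a tuple whose balls cover $\mathcal X_n$. Call a cell $A$ *well sampled* if $\mu(A)<4\mu_n(A)$.

**Well-sampled cells.** Such a cell $A$ contains a sample point, so it is not $A_0$ and its diameter is at most $2\epsilon_k$. By (10), $h(\boldsymbol z)^2\le2h(\boldsymbol x_i)^2+8\lambda^2\epsilon_k^2$ for all $\boldsymbol x_i\in A$ and $\mu$-almost all $\boldsymbol z\in A$. Averaging over these sample points and integrating over $\boldsymbol z\in A$ gives

$$
\int_Ah^2\,d\mu\le2\,\frac{\mu(A)}{\mu_n(A)}\int_Ah^2\,d\mu_n+8\lambda^2\epsilon_k^2\,\mu(A).
$$

Together, these cells contribute at most $8\|h\|_n^2+8\lambda^2\epsilon_k^2$ to $\|h\|_\mu^2$.

**The other cells.** Their union $U$ satisfies $\mu_n(U)\le\mu(U)/4$, so (11) gives $\mu(U)\le4t_k$. Apply (10) at a sample point where $|h(\boldsymbol x_i)|\le\|h\|_n$ to get

$$
|h(\boldsymbol z)|\le\|h\|_n+\lambda r+\lambda\|\boldsymbol z-\mathbb E[\boldsymbol x]\|\quad\text{for }\mu\text{-almost all }\boldsymbol z.
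$$

Every real $v$ satisfies $v\le r^2+\rho^2e^{(v-r^2)/\rho^2}$. Hence, by (1),

$$
\int_U\|\boldsymbol z-\mathbb E[\boldsymbol x]\|^2\,d\mu(\boldsymbol z)\le r^2\mu(U)+\rho^2\delta/n\le5r^2t_k,
$$

where the last step uses $\rho\le r$ and $1/n\le t_k$. It follows that

$$
\int_Uh^2\,d\mu\le3\|h\|_n^2+3\lambda^2\big(4r^2t_k+5r^2t_k\big).
$$

Adding the two contributions proves the lemma. □

*Proof of Theorem 4.1.* Intersect the events $\mathcal X_n\subseteq\mathcal X$ and $\mathcal X_n\subseteq\mathcal B(\mathbb E[\boldsymbol x],r)$ with those of Lemmas 4.4 and 4.5. By (3), the intersection has probability at least $1-4\delta=1-\gamma$.

On this event $\rho_n\le2r$, so Lemma 4.2 gives $\Delta(\mathcal P_K)\le\epsilon_K$. In particular, the $\epsilon_K$-balls around the $K$ centers cover $\mathcal X_n$. By (2) and Fubini's theorem, $h\doteq f_n-f_*$ almost surely satisfies (10) with $\lambda\doteq2\sqrt dL$. Lemmas 4.5, 4.3 and 4.4 now give

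$$
\begin{aligned}
\|f_n-f_*\|_\mu^2
&\le11\big(3\|\Pi\boldsymbol\xi\|_n+16\sqrt\beta\,L\epsilon_K\big)^2+4dL^2\big(8\epsilon_K^2+27r^2t_K\big)\\
&=O\Big(\sigma^2\,\frac{dK+\ln(1/\delta)}{n}+dL^2r^2\,\frac{K\ln(n)+\ln(1/\delta)}{n}\Big).
\end{aligned}
$$

Each of $1$, $\ln(n)$ and $\ln(1/\delta)$ is at most $2\ln(n/\gamma)$, which proves the first bound in (6). The bound on $K$ in Lemma 4.2 proves the second. □

### 4.2 Locally Lipschitz regression functions

Suppose that $f_*$ is only known to be convex and $L$-Lipschitz on the single set $\mathcal X$. Condition (2) was used only to check (10). With $F$ from (9), the function $h\doteq f_n-F$ satisfies (10) in any case, and it agrees with $f_n-f_*$ on $\mathcal X$. The same proof therefore gives (6) for $\|f_n-F\|_\mu^2$. It follows that (6) bounds the error integrated over $\mathcal X$, and that it bounds the full error after adding $2\|F-f_*\|_\mu^2$.

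Some such term is necessary, in (7) as well as in (6). For a standard normal covariate on $\mathbb R$, the convex function $f_*(z)=e^{z^2/4}$ is Lipschitz on every bounded interval. It is integrable but not square integrable, so every max-affine estimate has infinite error.

The added term is negligible in the quadratic example of Balázs (2022, Section 2.1). There $f_*(\boldsymbol z)=\|\boldsymbol z\|^2/2$, $\mathbb E[\boldsymbol x]=\boldsymbol 0$, and $\mathcal X=\mathcal B(\boldsymbol 0,L)$ with $L=2\rho_\gamma\ge r$. Writing $u_+\doteq\max\{u,0\}$,

$$
0\le f_*(\boldsymbol z)-F(\boldsymbol z)=\tfrac12(\|\boldsymbol z\|-L)_+^2\le\tfrac12(\|\boldsymbol z\|^2-L^2)_+.
$$

By $u_+^2\le e^u$ and (1), $\|F-f_*\|_\mu^2\le\rho^4e^{-L^2/\rho^2}\le L^2r^2/n$. So (6) holds unchanged for this example.

### 4.3 Measurement noise and smoothness

The first bound in (6) needs no low-dimensional structure, because (4) always holds with $d_{\mathcal X}=d$. It expresses the error through the number of cells that AFPC actually returns. It therefore also applies when the covariates only lie near a low-dimensional set.

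For smooth $f_*$, Balázs (2022, Section 4.2) sketches the faster rate $n^{-4/(4+d_{\mathcal X})}$ under a different stopping rule. That variant is outside the main theorem and is not recovered here, since Lemma 4.5 loses a term of the order of the squared cell diameter.

## 5 CONCLUSIONS

The generalization bound of APCNLS follows from the separation of the cluster centers, one orthogonal projection, and a count of sample points in cells. Convexity is used only to exhibit a feasible point of the quadratic program. Lemma 4.5 uses neither convexity nor the max-affine form, so it is also available for other Lipschitz estimators built on a cover of the sample.
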